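# Merged Surveys and Short Questionnaires: An Analysis of Logit Models without Complete Records

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what can be learned about a logit model when no respondent reports all of its regressors. The model is correctly specified, its $p$ regressors are binary with an unknown joint distribution, and every questionnaire records the outcome. For any collection of unlinked surveys of one population, we give a counting rule for identification that holds for almost every regressor distribution. Two surveys that divide the regressors between them and are merged by $H$ cells identify the model, with unrestricted cell effects, if $H>p$. With nonzero slopes, identification fails if $H<p$, and it fails for every design whose questionnaires each contain fewer than half of the regressors.

The loss from short questionnaires can nevertheless be very small. Suppose the index is bounded by $B$ and the second-moment matrix is bounded below. If all sets of $k$ regressors can be asked and $p\ge 8k^2$, the worst-case ambiguity in the coefficients has exact order $(eB/8k)^{2k-1}$. A sequential estimator asking $k$ regressors of each of $n$ respondents has mean squared error of order at most $p^2/(kn)+(eB/8k)^{4k-2}$. This rate is minimax when $p\ge 8k^2$ and $n\ge p^3/k$. Questionnaires fixed in advance cannot achieve uniform consistency once $p/k$ grows as a power of $n$.

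## 1 Introduction

Statistical agencies spread their questions over many surveys, because long questionnaires are costly and discourage response. Researchers often want regressions that draw on several surveys at once. To study digital adoption and cyber risk, Jasiak, MacKenzie and Tuvaandorj (2025) merge two Statistics Canada surveys by industry and firm size. They then fit survey-weighted logit models with more than 50 mostly qualitative regressors. Their inference theory treats each row of the merged file as the complete record of one unit.

This study asks how much of that record is needed. For least squares the answer is simple, since the normal equations involve only pairs of variables. The logit score involves all regressors at once, so separate surveys do not determine its expectation.

We obtain three main results. First, a combinatorial count decides whether a collection of unlinked surveys identifies the model, for almost every regressor distribution and apart from one borderline case. No conditional independence assumption or exclusion restriction is used. Second, under a bounded index and a nondegenerate design, we find the exact order of what remains unknown when only $k$ out of many regressors are ever observed together. Third, under the same conditions, we construct an estimator whose rate is minimax in large samples over all ways of asking $k$ questions. In the range covered by that result, and with $\log p=o(\log n)$, the ambiguity falls below the sampling error at about $\log n/(4\log\log n)$ questions per respondent.

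The method rests on writing the odds as a ratio. The numerator can be averaged over units with outcome zero and the denominator over units with outcome one, so the two need not be observed on the same unit. Exact ratios give the counting rule. Approximate ratios give the rates, which are therefore governed by rational approximation of the exponential function.

The econometric literature on data combination is reviewed by Ridder and Moffitt (2007). Cross and Manski (2002) and D'Haultfœuille, Gaillac and Maurel (2025) derive identified sets when the outcome and some regressors are in different files. Raghunathan and Grizzle (1995) analyze split questionnaires through an imputation model. Robins, Rotnitzky and Zhao (1994) avoid such a model by assuming that complete records have positive probability. Kundu, Tang and Chatterjee (2019) use a reference sample containing all regressors.

The closest work is that of Ray Choudhury, Verchand, Samworth and Pananjady (2026). They study logistic regression with an unknown covariate distribution when coordinates go missing independently. They obtain parametric rates by projected stochastic approximation, and a matching lower bound under homogeneous missingness by concealing perturbations behind a Boolean function. In their model every pattern, including the complete record, has positive probability. Here the number of recorded regressors has a hard limit.

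Hard limits have been studied in learning theory, following Ben-David and Dichterman (1998). Cesa-Bianchi, Shalev-Shwartz and Shamir (2011a) and Hazan and Koren (2012) treat linear regression, and we borrow their device of sampling regressors according to the current coefficients. Bullins, Hazan and Koren (2016) prove limits on attainable precision for the absolute, squared and hinge losses.

To our knowledge, earlier work has not determined which general collections of surveys identify a logit model, or the precision attainable with questionnaires of a given length. These are the questions addressed here.

Section 2 describes the model and the quantities to be determined. Section 3 presents the estimator and its use for inference. Section 4 contains the main results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model Description and Construction of Measures

A unit has an outcome $y\in\{0,1\}$ and belongs to a cell $h\in\{1,\dots,H\}$, such as an industry-by-size class. It also has $p$ binary items $z\in\{-1,1\}^p$. The vector $x$ stacks the $H$ cell dummies and the items. With $\Lambda(u)=e^u/(1+e^u)$ and $\theta=(\alpha',\beta')'$, the model is

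$$
P(y=1\mid h,z)=\Lambda(x'\theta)=\Lambda(\alpha_h+z'\beta). \tag{2.1}
$$

A *population* is a pair $(\theta,\pi)$, where $\pi$ is the unrestricted distribution of $(h,z)$. A *questionnaire* is a set $K\subseteq\{1,\dots,p\}$. A survey using it reveals the distribution of $(y,h,z_K)$, and records cannot be linked across surveys.

### 2.1 The Split Count

A *design* is a nonempty collection of questionnaires. The *identified set* consists of the coefficient vectors of all populations that give the same distributions as $(\theta,\pi)$ in every survey.

Call a set of items *observable* if it is contained in some questionnaire. Call $S$ a *split* if both $S$ and its complement are observable. The *split count* $N$ is the number of splits. For each split and each cell, (2.1) implies

$$
E\Big[(1-y)\exp\Big(\sum_{j\in S}\beta_jz_j\Big)\Bigm|h\Big]
=E\Big[y\exp\Big(-\alpha_h-\sum_{j\notin S}\beta_jz_j\Big)\Bigm|h\Big]. \tag{2.2}
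$$

This is the familiar density-ratio form of the logit model (Qin, 1998), arranged so that each side can be computed from one survey. It supplies $NH$ equations for $p+H$ coefficients.

### 2.2 Residual Ambiguity

The quantitative results use the following class of populations.

**Assumption 1.** There is one cell, so $x=(x_0,\dots,x_p)'=(1,z')'$. For fixed $B>0$ and $\lambda\in(0,1/2]$,
$$\|\theta\|_1\le B,\qquad E[xx']\succeq\lambda I.$$

The first inequality is equivalent to $|x'\theta|\le B$ for every possible set of answers. Throughout, $2\le k\le p$ and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ depend only on $B$ and $\lambda$.

Two populations are *$k$-equivalent* if they give $(y,z_K)$ the same distribution whenever $|K|\le k$. The *residual ambiguity* $\omega_k(p)$ is the supremum of $\|\theta-\vartheta\|$ over the coefficient vectors of $k$-equivalent pairs satisfying Assumption 1. Its benchmark is

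$$
\varepsilon_k=\frac{2\,((k-1)!)^2}{(2k-2)!\,(2k-1)!}\Big(\frac B2\Big)^{2k-1}\asymp\Big(\frac{eB}{8k}\Big)^{2k-1},
$$

where the last relation follows from Stirling's formula. We also put $k_0=1+B^2e^{B/2}/3$.

### 2.3 Minimax Risk

A *protocol* interviews $n$ independent respondents from the population in turn. It records $y$ and then asks at most $k$ items. Each question may depend on random numbers and on all answers so far, including those of the current respondent. A protocol is *predetermined* if its questionnaires are chosen independently of all answers.

The minimax risk is
$$\mathcal R(n,p,k)=\inf\ \sup\ E\|\hat\theta-\theta\|^2,$$
with the infimum over protocols and estimators, and the supremum over populations satisfying Assumption 1.

## 3 Estimation Methodology: A Survey-Weighted Padé Score

The function $ye^{-u/2}-(1-y)e^{u/2}$ has conditional mean zero at $u=x'\theta$ (Friedman, Hastie and Tibshirani, 2000). The mean remains zero if both terms are multiplied by the same function of $u$. We therefore need a polynomial $A$ for which only the ratio $A(u)/A(-u)$ is very close to $e^u$.

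We use the construction of Newman (1979) and Braess (1984). Put $m=k-1$ and let

$$
Q(\zeta)=\sum_{j=0}^m\frac{(2m-j)!\,m!}{(2m)!\,j!\,(m-j)!}\,\zeta^j
$$

be the diagonal Padé numerator of $e^\zeta$. Define $A(u)=Q(\zeta_1)Q(\zeta_2)$, where $\zeta_1+\zeta_2=u$ and $\zeta_1\zeta_2=B^2/4$. This product is a combination of terms $(\zeta_1\zeta_2)^i(\zeta_1^j+\zeta_2^j)$ with $j\le m$. Hence it is a real polynomial $A(u)=\sum_{l\le m}A_lu^l$. The score is

$$
\psi(y,u)=yA(-u)-(1-y)A(u),\qquad G(\vartheta)=E[x\,\psi(y,x'\vartheta)].
$$

**The Interview.** We allow unequal sampling probabilities. Respondents are i.i.d. and carry a weight $w\ge0$ such that the sampling mean of $wf(y,z)$ equals the population mean of $f$, for every $f$. Given $\vartheta$ with $\|\vartheta\|_1\le B$, an interview has four steps.

1. Draw $L\in\{0,\dots,m\}$ with probabilities $\varpi_l\propto2^{-l}$.
2. Draw $j_1,\dots,j_L$ independently from $\{0,\dots,p\}$ with probabilities $|\vartheta_j|/\|\vartheta\|_1$. Ask these items and put $\xi_i=\|\vartheta\|_1\operatorname{sign}(\vartheta_{j_i})x_{j_i}$. If $\vartheta=0$, put $\xi_i=0$.
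3. Ask a uniformly drawn set of $k-L$ items. Put $\hat x_j=px_j/(k-L)$ on this set, $\hat x_0=1$, and $\hat x_j=0$ otherwise.
4. Return
$$
g(\vartheta)=w\,\varpi_L^{-1}A_L\{(-1)^Ly-(1-y)\}\,\xi_1\cdots\xi_L\,\hat x .
$$

At most $k$ items are asked. Given the respondent, each $\xi_i$ has mean $x'\vartheta$ and $\hat x$ has mean $x$, so $Eg(\vartheta)=G(\vartheta)$. The random choice of a term follows Cesa-Bianchi, Shalev-Shwartz and Shamir (2011b).

**Estimation.** Let $\kappa=0.405/\cosh(B/2)$ and $\vartheta_1=0$. After interview $t$, let $\vartheta_{t+1}$ be the Euclidean projection of
$$\vartheta_t+\frac{2}{\kappa\lambda(t+1)}\,g(\vartheta_t)$$
on the $\ell_1$-ball of radius $B$. The estimator is $\hat\theta=\vartheta_{n+1}$.

**Proposition 3.1 (Risk Bound).** *Under Assumption 1, if $k\ge k_0$,*
$$
E\|\hat\theta-\theta\|^2\le C\Big(E[w^2]\,\frac{p^2}{kn}+\varepsilon_k^2\Big).
$$

**Inference by a One-Step Correction.** Take two further waves of $n$ respondents each. The first estimates $J(\hat\theta)$, where

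$$
J(\vartheta)=-\nabla G(\vartheta)=E\big[xx'\{y\dot A(-x'\vartheta)+(1-y)\dot A(x'\vartheta)\}\big]
$$

and $\dot A$ is the derivative of $A$. The expression in braces is a polynomial of degree $k-2$ in the index. For each respondent, replace the $l$-th power of the index by $\xi_1\cdots\xi_l$, using $k-2$ draws as in step 2. Draw $i,j$ independently and uniformly from $\{0,\dots,p\}$, multiply by $w(p+1)^2x_ix_j$, and place the result in entry $(i,j)$ of a zero matrix. Let $\hat J$ be the average of these matrices.

The last wave gives copies $g_1,\dots,g_n$ of $g(\hat\theta)$, with mean $\bar g$. Put $\tilde\theta=\hat\theta+\hat J^{-1}\bar g$.

**Proposition 3.2 (Asymptotic Validity).** *Let Assumption 1 hold, and suppose that*

- *the weights are bounded above and away from zero;*
- *$p^7/n\to0$ and $np\,\varepsilon_k^2\to0$.*

*For any nonrandom $v=v_n\ne0$, let $\hat\sigma^2=n^{-1}\sum_i(v'\hat J^{-1}g_i)^2$. Then*
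$$
n^{1/2}\,v'(\tilde\theta-\theta)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).
$$

The proofs are in Appendix A.2. The condition on $\varepsilon_k$ holds for $k=\lceil\log n/\log\log n\rceil$. Neither proposition requires sparsity or a model for the regressors.

## 4 Main Results

### 4.1 Identification from Merged Surveys

Below, "almost every $\pi$" refers to Lebesgue measure on the probability simplex, with $\theta$ fixed. Assumption 1 is not needed in this subsection.

**Theorem 4.1 (Counting Rule).** *Consider any design, with split count $N$.*

*(a) Suppose all $\beta_j\neq0$ and $\pi$ has full support. Near $\theta$, the identified set equals the solution set of (2.2). In particular, it contains a neighborhood of $\theta$ if $N=0$.*

*(b) Suppose all $\beta_j\ne0$ and $NH\le p+H$. For almost every $\pi$, the identified set near $\theta$ is a smooth manifold of dimension $p+H-NH$.*

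*(c) Suppose $NH>p+H$. For every $\theta$ and almost every $\pi$, the identified set is $\{\theta\}$.*

Part (a) shows that (2.2) exhausts the local information about $\theta$. The elimination of $\pi$ is in the spirit of functional differencing (Bonhomme, 2012). Part (c) is global, and it can hold even though $\pi$ is not identified. In the borderline case $NH=p+H$, part (b) gives local identification.

**Table 1: The counting rule for four designs**

| Design | $N$ | $NH>p+H$ holds |
|---|---|---|
| Two nonempty disjoint questionnaires covering all items | $2$ | if $H>p$ |
| Two incomplete questionnaires covering all items, $d$ in common | $2^{d+1}$ | if $(2^{d+1}-1)H>p$ |
| Any questionnaires, all shorter than $p/2$ | $0$ | never |
| All sets of $k\ge p/2$ items, with $p\ge3$ | at least $p+2$ | always |

For example, with 21 cells and 50 items, two disjoint questionnaires are not enough. One common item meets the rule, because $3\times21>50$.

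A slightly longer questionnaire removes the exceptional set. Divide the items into two halves $I$ and $I^c$. The *rotating design* uses $I\cup\{j\}$ for each $j\in I^c$ and $I^c\cup\{j\}$ for each $j\in I$. Its questionnaires have at most $\lceil p/2\rceil+1$ items.

**Proposition 4.2.** *The rotating design identifies $\theta$ in every population with nonsingular $E[xx']$.*

### 4.2 The Cost of Short Questionnaires

**Theorem 4.3 (Residual Ambiguity).**

*(a) For every $p$, $\omega_k(p)\le C\varepsilon_k$. More precisely, if $k\ge k_0$, two $k$-equivalent populations with $\|\theta\|_1,\|\vartheta\|_1\le B$ satisfy*
$$
E\big[(x'\theta-x'\vartheta)^2\big]^{1/2}\le3\cosh(B/2)\,\varepsilon_k .
$$

*(b) If $p\ge8k^2$, then $\omega_k(p)\ge c\,\varepsilon_k$.*

*(c) If $p\ge2k+1$, then $\omega_k(p)\ge c\,(B/4k)^{2k-1}$. If $p\le2k-2$, then $\omega_k(p)=0$.*

Thus $\omega_k(p)=\exp\{-2k\log k+O(k)\}$ for all $p>2k$. With $B=2$, the tables of five items and the outcome determine the log odds to within $4\times10^{-7}$ in root mean square, however many items there are.

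### 4.3 Optimal Estimation and the Role of Sequential Design

**Theorem 4.4 (Minimax Rate).** *If $p\ge8k^2$ and $n\ge p^3/k$, then*
$$
c\Big(\frac{p^2}{kn}+\varepsilon_k^2\Big)\le\mathcal R(n,p,k)\le C\Big(\frac{p^2}{kn}+\varepsilon_k^2\Big).
$$
*The upper bound holds without these two restrictions.*

The first term is the usual rate $p/n$ divided by the fraction $k/p$ of answers collected. For the second, $\log\varepsilon_k^2=-(4+o(1))k\log k$. In the range of the theorem, if $\log p=o(\log n)$, the two terms therefore cross at
$$
k=(1+o(1))\,\frac{\log n}{4\log\log n}.
$$

The protocol of Section 3 uses earlier answers to choose later questionnaires. This feature cannot be dropped.

**Proposition 4.5.** *Let $r\ge2$ be an integer with $p\ge2r+1$ and $n(4k/p)^{r+1}\le1/2$. Under any predetermined protocol, every estimator has worst-case risk at least $c\,(B/4r)^{4r-2}$ over the populations in Assumption 1. In particular, if $p/k\ge n^\gamma$ for a fixed $\gamma>0$, this risk stays bounded away from zero.*

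For instance, take $p\asymp n^{1/8}$ and $k\asymp\log n$. Sequential questionnaires then give valid Wald intervals by Proposition 3.2, while no predetermined collection of surveys gives a uniformly consistent estimator.

### 4.4 Average Marginal Effects

The average marginal effect of item $j$ is
$$\mathrm{AME}_j=E\big[\Lambda(x'\theta)|_{z_j=1}-\Lambda(x'\theta)|_{z_j=-1}\big].$$
Let $\omega^{\mathrm{AME}}_k(p)$ be the largest difference in any $\mathrm{AME}_j$ between $k$-equivalent populations satisfying Assumption 1.

**Proposition 4.6.** *If $p\le2k-2$, then $\omega^{\mathrm{AME}}_k(p)=0$. If $p\ge2k+3$, then*
$$
c\,e^{-Ck}\le\omega^{\mathrm{AME}}_k(p)\le Ce^{-ck}.
$$

When $p\ge2k+3$, estimating marginal effects with worst-case error $O(n^{-1/2})$ thus requires at least a multiple of $\log n$ questions. Marginal effects need longer questionnaires than coefficients do.

### 4.5 Interaction Effects

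Propositions 3.1 and 3.2 and Theorem 4.3(a) permit any dependence among the regressors. They therefore apply when each regressor is a product of at most $d$ items, provided Assumption 1 holds for the expanded vector. Observing $k$ such regressors takes at most $dk$ questions. Theorem 4.1 does not cover this case, because the expanded vector does not have full support.

## 5 Conclusion

A logit model with binary regressors can be estimated without complete records and without modeling the regressors. For existing surveys, the split count shows whether merging by cells generically identifies the coefficients. With nonzero slopes and full support, exact identification requires some questionnaire to contain half of the items.

Under a bounded index, exact identification is more than estimation needs. The ambiguity left by short questionnaires falls faster than exponentially in their length, and a sequential design attains the best rate in the range of Theorem 4.4.

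### Limitations

The positive results require a correctly specified model and an outcome recorded in every survey. They do not justify a merge in which the outcome appears in only one file, although the negative results apply to such a merge as well. Identification in Theorem 4.1(c) may be weak near the exceptional distributions.

The estimator uses known values of $B$ and $\lambda$, and its constants grow quickly with $B$. The condition $p^7/n\to0$ has not been optimized. For $2k<p<8k^2$, the bounds on $\omega_k(p)$ differ by a factor of order $(e/2)^{2k}$. We do not determine $\omega_k(p)$ for $p\in\{2k-1,2k\}$, or the minimax risk for $n<p^3/k$.

## A Technical Appendix

### A.1 Properties of the Score

Let $T_{2m+1}$ be the Chebyshev polynomial, and put $\rho(u)=e^{-u/2}A(u)$.

**Lemma A.1.** *Let $k\ge k_0$ and $u,u_0\in[-B,B]$.*

*(a) $0.81\le\rho(u)\le1.21$, and*
$$\big|\rho(-u)-\rho(u)-(-1)^m\varepsilon_kT_{2m+1}(u/B)\big|\le0.21\,\varepsilon_k .$$

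*(b) If $y\sim\mathrm{Bernoulli}(\Lambda(u_0))$, then $|E\psi(y,u_0)|\le0.605\,\varepsilon_k$ and*
$$(u_0-u)\,E\psi(y,u)\ge\kappa(u_0-u)^2-0.605\,\varepsilon_k|u_0-u| .$$

*(c) $|A_l|\le e^{3B/2}(2B)^{-l}$. Also, $\dot A(u)\to e^{u/2}/2$ uniformly on $[-B,B]$ as $k\to\infty$.*

*Proof.* (a) The coefficient of $\zeta^j$ in $Q$ is $d_j/(2^jj!)$, where $d_j=\prod_{i<j}\{1-i/(2m-i)\}$ for $j\le m$ and $d_j=0$ otherwise. In both cases $0\le1-d_j\le j(j-1)/(2m)$. Hence

$$
|Q(\zeta)|\le e^{|\zeta|/2},\qquad|Q(\zeta)-e^{\zeta/2}|\le\frac{|\zeta|^2}{8m}e^{|\zeta|/2}. \tag{A.1}
$$

Put $R(\zeta)=e^{-\zeta/2}Q(\zeta)$. On the circle $|\zeta|=B/2$ we get $|R-1|\le B^2e^{B/2}/(32m)<0.1$.

The classical Padé remainder formula (Baker and Graves-Morris, 1996) is
$$
e^\zeta Q(-\zeta)-Q(\zeta)=\frac{(-1)^m\zeta^{2m+1}}{(2m)!}\int_0^1e^{t\zeta}t^m(1-t)^m\,dt .
$$
For $\zeta=(B/2)e^{i\varphi}$, it becomes
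$$
R(-\zeta)-R(\zeta)=\tfrac12(-1)^m\varepsilon_k\,e^{i(2m+1)\varphi}M(\zeta),
$$
where $M(\zeta)=Ee^{(\tau-1/2)\zeta}$ and $\tau\sim\mathrm{Beta}(m+1,m+1)$. Since $\tau$ has mean $1/2$ and variance $1/(8m+12)$, we have $|M-1|\le|\zeta|^2e^{|\zeta|/2}/(16m+24)<0.1$.

For $u=B\cos\varphi$, we have $\rho(\pm u)=|R(\pm\zeta)|^2$, which gives the first claim. The second follows from $1.1^2-1=0.21$ and
$$
\rho(-u)-\rho(u)=\operatorname{Re}\big[\{R(-\zeta)-R(\zeta)\}\,\overline{\{R(-\zeta)+R(\zeta)\}}\big].
$$

(b) Direct calculation gives
$$
E\psi(y,u)=\{A(u)+A(-u)\}\frac{\sinh((u_0-u)/2)}{2\cosh(u_0/2)\cosh(u/2)}+\frac{\rho(-u)-\rho(u)}{2\cosh(u/2)} .
$$
By (a), $A(u)+A(-u)\ge1.62\cosh(u/2)$, and the last term is at most $0.605\,\varepsilon_k$ in absolute value. Now use $t\sinh(t/2)\ge t^2/2$.

(c) For complex $|u|\le2B$, one of $\zeta_1,\zeta_2$ has modulus at most $B/2$, so $|\zeta_1|+|\zeta_2|\le3B$. By (A.1), $|A|\le e^{3B/2}$ on this disc, and $A(u)\to e^{u/2}$ uniformly there. Cauchy's estimates give both claims. ∎

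### A.2 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Since $\varpi_l\ge2^{-l-1}$, Lemma A.1(c) gives $\|g\|\le2e^{3B/2}w\|\hat x\|$. Also,
$$\|\hat x\|^2=1+\frac{p^2}{k-L}\le1+\frac{p^2(L+1)}k,\qquad EL\le1 .$$
Thus $E\|g\|^2\le V:=12e^{3B}E[w^2]p^2/k$.

Let $s^2=E[(x'\theta-x'\vartheta)^2]$. By Lemma A.1(b),
$$
(\theta-\vartheta)'G(\vartheta)\ge\kappa s^2-\varepsilon_ks\ge\frac{\kappa\lambda}2\|\theta-\vartheta\|^2-\frac{\varepsilon_k^2}{2\kappa}.
$$
Projection does not increase the distance to $\theta$. Hence $D_t=E\|\vartheta_t-\theta\|^2$ satisfies
$$
D_{t+1}\le\frac{t-1}{t+1}D_t+\frac{2\varepsilon_k^2}{\kappa^2\lambda(t+1)}+\frac{4V}{\kappa^2\lambda^2(t+1)^2}.
$$
Multiplying by $t(t+1)$ and summing over $t\le n$ gives
$$D_{n+1}\le\frac{\varepsilon_k^2}{\kappa^2\lambda}+\frac{4V}{\kappa^2\lambda^2(n+1)}. \qquad ∎$$

**Proof of Proposition 3.2.** Here constants may also depend on the bounds for $w$. The assumptions force $k\to\infty$, and Proposition 3.1 gives $\|\hat\theta-\theta\|=O_p(pn^{-1/2})$.

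*Step 1: the remainder.* By Lemma A.1(c), $J(\hat\theta)\succeq cI$ for large $n$. The summands of $\hat J$ are conditionally unbiased, with Frobenius norm at most $Cp^2$. Thus $\hat J-J(\hat\theta)$ has Frobenius norm $O_p(p^2n^{-1/2})$, and $\hat J$ is invertible with probability tending to one.

The first two derivatives of $A$ are bounded on $[-B,B]$, and $\|x\|^2=p+1$. Taylor's formula gives
$$\|G(\theta)-G(\hat\theta)-J(\hat\theta)(\hat\theta-\theta)\|\le Cp^{3/2}\|\hat\theta-\theta\|^2.$$
By Lemma A.1(b), $\|G(\theta)\|\le(p+1)^{1/2}\varepsilon_k$. Therefore
$$
\hat J(\tilde\theta-\theta)=\bar g-G(\hat\theta)+r_n,\qquad\|r_n\|=O_p\big(p^{7/2}/n+p^{1/2}\varepsilon_k\big)=o_p(n^{-1/2}).
$$
We also have $\|G(\hat\theta)\|\le\|G(\theta)\|+Cp\|\hat\theta-\theta\|=o_p(1)$.

*Step 2: the leading term.* Condition on the first two waves. Let $a$ be the unit vector in the direction of $(\hat J^{-1})'v$, so that $|a'g_i|\le Cp$. Jensen's inequality, the lower bound on $w$ and $|\psi|\ge0.81e^{-B/2}$ give
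$$E(a'g_i)^2\ge c\,E[\psi^2(a'x)^2]\ge c' >0.$$
The mean $a'G(\hat\theta)$ is $o_p(1)$. Since $p^2/n\to0$, Lyapunov's condition holds, and Chebyshev's inequality gives $n^{-1}\sum_i(a'g_i)^2/\operatorname{Var}(a'g_i)\to1$ in probability. Step 1 and Slutsky's lemma complete the proof. ∎

### A.3 Proofs of Theorem 4.1 and Proposition 4.2

We begin with three lemmas. Let $\mathcal F$ be the span of the functions on $\{-1,1\}^p$ that depend on an observable set of items. For $b\in\mathbb R^p$, let
$$\mathcal M_b=\{f\in\mathcal F:e^{-z'b}f\in\mathcal F\}.$$
Put $\phi_j=e^{b_jz_j}$ if $b_j\ne0$, and $\phi_j=z_j$ if $b_j=0$. The products $\phi_S=\prod_{j\in S}\phi_j$ form a basis for all functions of $z$.

**Lemma A.2.** *The space $\mathcal M_b$ is spanned by at least $N$ of the functions $\phi_S$. The sets $S$ involved depend only on which coordinates of $b$ vanish. If none vanish, these sets are exactly the splits.*

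*Proof.* As $S$ ranges over observable sets, both $\{\phi_S\}$ and $\{1/\phi_S\}$ are bases of $\mathcal F$. Let $Z=\{j:b_j=0\}$ and $S^*=(S\cap Z)\cup(Z^c\setminus S)$. Then $e^{z'b}/\phi_S=\phi_{S^*}$ and $S^{**}=S$. Thus $\mathcal M_b=\mathcal F\cap e^{z'b}\mathcal F$ is spanned by those $\phi_S$ for which both $S$ and $S^*$ are observable.

For $Z=\emptyset$ these sets are the splits. Such $b$ are dense, and $\mathcal M_b$ is the kernel of a matrix that is continuous in $b$. Hence $\dim\mathcal M_b\ge N$ everywhere. ∎

The next lemma is an uncertainty principle of the kind studied by Donoho and Stark (1989).

**Lemma A.3.** *Let $\mathcal G$ be a family of sets of items, and let $U\subseteq\{-1,1\}^p$. The functions in $\operatorname{span}\{\phi_S:S\in\mathcal G\}$ that vanish outside $U$ form a space of dimension at most $|\mathcal G||U|2^{-p}$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Write $f=f_0+\phi_pf_1$. The functions $f_0,f_1$ of the first $p-1$ items lie in the spans of families $\mathcal G_0,\mathcal G_1$ with $|\mathcal G_0|+|\mathcal G_1|=|\mathcal G|$. Let $U_s$ be the slice of $U$ at $z_p=s$, and choose $s$ with $|U_s|\le|U_{-s}|$.

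The restriction of $f$ to $z_p=s$ lies in the span of $\mathcal G_0\cup\mathcal G_1$ and vanishes outside $U_s$. If this restriction is zero, then $f_0=-\phi_p(s)f_1$, so $f_1$ lies in the span of $\mathcal G_0\cap\mathcal G_1$. In that case the restriction to $z_p=-s$ is a nonzero multiple of $f_1$, so $f_1$ vanishes outside $U_{-s}$. The dimension is therefore at most
$$
2^{1-p}\big(|\mathcal G_0\cup\mathcal G_1||U_s|+|\mathcal G_0\cap\mathcal G_1||U_{-s}|\big)\le2^{-p}|\mathcal G||U|,
$$
because the larger family is paired with the smaller slice. ∎

**Lemma A.4.** *Let $L_t$ be a smooth family of linear maps on $\mathbb R^D$, indexed by a manifold of dimension $d$. If every $L_t$ has rank greater than $d$, then $\bigcup_t\ker L_t$ is Lebesgue null.*

*Proof.* Near any index, choose $d+1$ rows that remain independent. The pairs $(t,\nu)$ annihilated by these rows form a manifold of dimension $D-1$. Its projection on $\mathbb R^D$ is null, and countably many neighborhoods cover the index manifold. ∎

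**Proof of Theorem 4.1.** Put $\nu_h(z)=P(y=0,h,z)$. For fixed $\theta$, $\nu$ is an invertible linear function of $\pi$. A null cone of values of $\nu$ therefore corresponds to a null subset of the simplex.

*Step 1: part (a).* For a candidate $\vartheta=(a',b')'$, put $\ell_h(z)=\alpha_h-a_h+z'(\beta-b)$. If $f\in\mathcal M_b$, the surveys determine the mean of $(1-y)f-ye^{-x'\vartheta}f$ in each cell. This mean is zero in any population with coefficients $\vartheta$. Thus every $\vartheta$ in the identified set satisfies

$$
\sum_z\nu_h(z)f(z)\{1-e^{\ell_h(z)}\}=0\qquad\text{for all }h\text{ and all }f\in\mathcal M_b. \tag{A.2}
$$

When all $b_j\ne0$, Lemma A.2 shows that this is (2.2) evaluated at $\vartheta$.

For the converse, fix a cell and let $\Pi$ be the orthogonal projection on $\mathcal F$. Define $T_\vartheta\mu=(\Pi\mu,\Pi(e^{a_h+z'b}\mu))$, a map into $\mathcal F\times\mathcal F$. The surveys reveal exactly $T_\theta\nu_h$. The orthogonal complement of the range of $T_\vartheta$ consists of the pairs $(f,-e^{-a_h-z'b}f)$ with $f\in\mathcal M_b$. So (A.2) says that $T_\theta\nu_h$ lies in this range.

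By Lemma A.2, $T_\vartheta$ has constant rank near $\theta$, so its pseudoinverse is continuous there. Put
$$\tilde\nu_h=\nu_h+T_\vartheta^+(T_\theta-T_\vartheta)\nu_h .$$
Under (A.2), $T_\vartheta\tilde\nu_h=T_\theta\nu_h$, and $\tilde\nu_h>0$ when $\vartheta$ is near $\theta$. The numbers $\tilde\nu_h(z)e^{yx'\vartheta}$ sum to one, because $\mathcal F$ contains the constants. They define an observationally equivalent population with coefficients $\vartheta$.

*Step 2: part (b).* At $\vartheta=\theta$, the $NH$ equations have gradients $\sum_z\nu_h(z)\phi_S(z)x$. By the implicit function theorem, it suffices to show that these are independent for almost every $\nu$. Dependence means that some unit vector $(f_1,\dots,f_H)\in\mathcal M_\beta^H$ satisfies

$$
\sum_{h,z}\nu_h(z)f_h(z)\,x=0. \tag{A.3}
$$

Partition the unit sphere according to the supports $U_h$ of the $f_h$. Consider one part. Let $H_1\ge1$ be the number of nonempty $U_h$. Let $r$ be the dimension spanned by all differences of two points in the same $U_h$. Then (A.3), as a linear system in $\nu$, has rank $H_1+r$.

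An affine space of dimension $r$ projects injectively on some $r$ coordinates, so $|U_h|\le2^r$. By Lemma A.3, the part is an open subset of a sphere of dimension at most $H_1N2^{r-p}-1$. By hypothesis $H_1(N-1)\le p$. Also, $(H_1+r)2^{-r}$ is nonincreasing in the integer $r\ge0$. Hence
$$H_1N2^{r-p}\le(H_1+p)2^{r-p}\le H_1+r .$$
Lemma A.4 now applies to each of the finitely many parts.

*Step 3: part (c).* We may assume that $\nu>0$. Suppose first that $b=\beta$. For any split $S$, the positive function $\exp(\sum_{j\in S}\beta_jz_j)$ belongs to $\mathcal M_b$. Then (A.2) forces $a=\alpha$.

Partition the candidates with $b\neq\beta$ according to the zero coordinates of $b$ and the sets $U_h=\{z:\ell_h(z)=0\}$. Consider one part, define $H_1$ and $r$ from these sets as in Step 2, and put $j=p-r$. Now $H_1=0$ is allowed. The nonzero vector $\beta-b$ is orthogonal to the differences, so $1\le j\le p$.

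When $U_h$ is nonempty, $b$ determines $a_h$. The part is thus relatively open in an affine space of dimension at most $j+H-H_1$. By Lemmas A.2 and A.3, the linear system (A.2) depends smoothly on $\vartheta$ in this part. Its rank in $\nu$ is at least
$$(H-H_1)N+H_1N(1-2^{-j}).$$
To apply Lemma A.4, it remains to check that
$$
(H-H_1)(N-1)+H_1N(1-2^{-j})>j .
$$
If $H_1=0$ or $N\le2^j$, the left side is at least $H(N-1)>p\ge j$. Otherwise it exceeds $2^j-1\ge j$. So for almost every $\nu$, no $\vartheta\ne\theta$ satisfies (A.2). ∎

**Proof of Proposition 4.2.** For $\vartheta=(a',b')'$, put $W=\exp(-\sum_{j\in I}b_jz_j)$ and
$$
M(\vartheta)=E[xyW]-E[x(1-y)We^{x'\vartheta}].
$$
Each coordinate of the first term involves only $I$ and one further item. Each coordinate of the second involves only $I^c$ and one further item. The design therefore determines $M$, and $M(\vartheta)=0$ for every $\vartheta$ in the identified set. For $\vartheta\ne\theta$, however,
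$$
(\theta-\vartheta)'M(\vartheta)=E\big[(1-y)W(e^{x'\theta}-e^{x'\vartheta})(x'\theta-x'\vartheta)\big]>0. \qquad ∎
$$

### A.4 Proof of Theorem 4.3

The lower bounds use a lemma that turns a pair of signed measures into equivalent populations. It is related to the dual description of rational approximation in Sherstov (2013).

Put $B'=B(1-1/(2k))$. For an integer $q\le p-2$, let $z^\circ=(z_1,\dots,z_q)$ and $u=(B'/q)\sum_{j\le q}z_j$.

**Lemma A.5.** *Let $\mu_0\ne0$ and $\mu_1$ be signed measures on $\{-1,1\}^q$ whose marginals on every set of at most $k-1$ items vanish. Suppose that, for some $\eta>0$,*
$$e^{-u}\mu_1-\mu_0\ge\eta|\mu_0|\quad\text{pointwise}.$$
*Put $\delta=\min\{\log(1+\eta),B/(2k)\}$. Then there are $k$-equivalent populations satisfying Assumption 1 whose coefficient vectors are at distance $\sqrt2\,\delta$. In both, the items after the first $q+2$ are fair signs independent of everything else.*

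*Proof.* For $s=\pm1$, the measure $\nu_s=e^{-u}\mu_1-e^{-s\delta}\mu_0$ is nonnegative, and
$$
\nu_1-\nu_{-1}=2\sinh(\delta)\,\mu_0,\qquad e^{u+\delta}\nu_1-e^{u-\delta}\nu_{-1}=2\sinh(\delta)\,\mu_1 .
$$
Give $(y,s,z^\circ)$ probabilities proportional to $\nu_s(z^\circ)e^{y(u+s\delta)}$. The log odds are then $u+s\delta$. By the two identities, $s$ is a fair sign independent of $(y,z_K)$ for every $K\subseteq\{1,\dots,q\}$ with $|K|\le k-1$.

Let $P^+$ be an equal mixture of two components. The first has the distribution just described, with $z_{q+1}=z_{q+2}=s$. In the second, $z^\circ$ is uniform, the log odds are $u$, and $z_{q+1}=-z_{q+2}$ is an independent fair sign. Append the remaining items as independent fair signs. Then $P^+$ is a logit population with index $u+\delta(z_{q+1}+z_{q+2})/2$, and $\|\theta\|_1=B'+\delta\le B$.

Since $k\ge2$, the two special items have mean zero and are uncorrelated with each other and with all other items. The remaining block of $E[xx']$ is at least $I/2$, because of the second component. So Assumption 1 holds.

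Obtain $P^-$ by reversing the signs of both special items. A questionnaire containing neither of them is unaffected. A questionnaire of length $k$ containing at least one has at most $k-1$ items of $z^\circ$, so its distribution is unaffected too. ∎

**Proof of Theorem 4.3.**

*Step 1: part (a).* Let $k\ge k_0$ and $\ell=x'(\vartheta-\theta)$. Since $k\ge2$, the quantity $s^2=E\ell^2$ is the same in both populations. So is the mean of $\ell\,\psi(y,x'\theta)$, which has degree at most $k$ in the items.

By Lemma A.1(b), this mean is at most $0.605\,\varepsilon_ks$ under $\theta$, and at least $\kappa s^2-0.605\,\varepsilon_ks$ under $\vartheta$. Thus
$$s\le1.21\,\varepsilon_k/\kappa\le3\cosh(B/2)\,\varepsilon_k .$$
Under Assumption 1, $\|\theta-\vartheta\|\le s/\sqrt\lambda$. For the finitely many $k<k_0$, use $\omega_k(p)\le2B$.

*Step 2: part (c).* The case $p\le2k-2$ follows from Proposition 4.2.

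For $p\ge2k+1$, take $q=2m+1$ and $t=B'/q=B/(2k)$. Put $\chi=\prod_{j\le q}z_j$ and $e_S=\exp(t\sum_{j\in S}z_j)$. Since $z_j\sinh t=e^{tz_j}-\cosh t$,
$$
\chi\sinh^qt=\sum_{S\subseteq\{1,\dots,q\}}(-\cosh t)^{q-|S|}e_S=f_1-e^uf_0 .
$$
Here $f_1$ collects the terms with $|S|\le m$, and $-e^uf_0$ collects the rest. Since $e_S=e^u/e_{S^c}$, both $f_0$ and $f_1$ have degree at most $m$. Moreover $f_0\ne0$, because $\chi$ has degree $q$.

Put $\mu_i=\chi f_i$. The parity $\chi$ is orthogonal to polynomials of degree $2m$, so the marginals of $\mu_i$ on $m$ items vanish. Also,
$$e^{-u}\mu_1-\mu_0=e^{-u}\sinh^qt,\qquad|\mu_0|\le e^{-u}(2e^t)^q .$$
Lemma A.5 applies with $\eta=e^{-B}(B/4k)^{2k-1}$. As $k\eta\le C$, we get $\delta\ge c\eta$.

*Step 3: part (b).* Step 2 covers $k<k_0$, so let $k\ge k_0$. Construct $A$ and $\rho$ with $B'$ in place of $B$. The corresponding benchmark is $\varepsilon'=\varepsilon_k(B'/B)^{2k-1}\ge\varepsilon_k/e$. Take $q=2(2m+1)^2$, which is at most $p-2$.

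For $j=0,\dots,2m+1$, let $u_j$ be an attainable value of $u$ nearest to $B'\cos(j\pi/(2m+1))$. The rounding error is at most $B'/q$, and the derivative of $T_{2m+1}$ is bounded by $(2m+1)^2$ on $[-1,1]$. Hence $(-1)^jT_{2m+1}(u_j/B')\ge1/2$. In particular, the $u_j$ are strictly decreasing. By Lemma A.1(a),

$$
(-1)^{m+j}\{\rho(-u_j)-\rho(u_j)\}\ge0.29\,\varepsilon'. \tag{A.4}
$$

The divided-difference weights $d_j=\prod_{i\ne j}(u_j-u_i)^{-1}$ have signs $(-1)^j$ and annihilate polynomials of degree at most $2m$. Let $\sigma$ spread the mass $(-1)^{m+1}d_j$ uniformly over the slice $\{u=u_j\}$, for each $j$. Put
$$\mu_1=A(u)\,\sigma,\qquad\mu_0=A(-u)\,\sigma .$$

On a slice, the probability of given answers to $m$ items is hypergeometric. It is thus a polynomial in $u$ of degree at most $m$ (Minsky and Papert, 1969). Since $A$ has degree at most $m$, the required marginals vanish. Finally, (A.4) and $\rho\le1.21$ give
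$$
e^{-u}\mu_1-\mu_0=e^{-u/2}\{\rho(u)-\rho(-u)\}\sigma\ge0.29\,\varepsilon'e^{-u/2}|\sigma|\ge\frac{\varepsilon'}5|\mu_0| .
$$
Lemma A.5 applies with $\eta=\varepsilon'/5$, and again $\delta\ge c\eta$. ∎

### A.5 Proofs of Theorem 4.4 and Proposition 4.5

**Proof of Theorem 4.4.** The upper bound is Proposition 3.1 with $w=1$. For $k<k_0$, use $\hat\theta=0$.

*Step 1: the term $\varepsilon_k^2$.* The probability of any interview history is a product of factors set by the protocol and probabilities of values of $(y,z_K)$ with $|K|\le k$. It is therefore the same under two $k$-equivalent populations. Hence $\mathcal R\ge\omega_k(p)^2/4\ge c\,\varepsilon_k^2$.

*Step 2: the term $p^2/(kn)$.* We use Assouad's method (Tsybakov, 2009). Put $\tau=\min(1,B)\sqrt{p/(kn)}$, so that $p\tau\le\min(1,B)$. For $\beta\in\{-\tau,\tau\}^p$, let $y$ be fair. Independently of $y$, let the signs $(2y-1)z_j$ be independent with means $\tanh(\beta_j/2)$. This is a logit population with index $z'\beta$, and $E[xx']\succeq\frac34I$.

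Let $n_j$ be the number of respondents who are asked item $j$. Reversing the sign of $\beta_j$ changes each such answer by Kullback–Leibler divergence $\tau\tanh(\tau/2)\le\tau^2/2$, and leaves all other conditional distributions unchanged. By the chain rule and Pinsker's inequality, the two distributions of the history are within total variation $\tau(E_\beta n_j)^{1/2}/2$.

Since $\sum_jn_j\le kn$, the average of these distances over $j$ and $\beta$ is at most $1/2$. The average probability of a sign error is thus at least $1/4$. Each error costs at least $\tau^2$, so $\mathcal R\ge p\tau^2/4$. ∎

**Proof of Proposition 4.5.** Take the $r$-equivalent pair from Step 2 of the proof of Theorem 4.3. It has $2r+1$ active items, and the others are independent fair signs. Relabel the items by a uniform random permutation.

The probability that some questionnaire contains more than $r$ active items is at most
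$$
n\binom{2r+1}{r+1}\Big(\frac kp\Big)^{r+1}\le n\Big(\frac{4k}p\Big)^{r+1}\le\frac12 .
$$
Otherwise, given the permutation and the questionnaires, the data have the same distribution under both populations. The average risk is therefore at least $\delta^2/4\ge c\,(B/4r)^{4r-2}$. For the last claim, take $r=\max(2,\lceil1/\gamma\rceil)$. ∎

### A.6 Proof of Proposition 4.6

*Step 1: exact identification.* Let $p\le2k-2$. Then $\theta$ is identified by Proposition 4.2. Let $Z$ be the set of items with nonzero slopes. For each $S\subseteq Z$, either $S$ or $Z\setminus S$ has at most $k$ elements. Identity (2.2) holds for every $S$, so one of its two sides reveals $E[(1-y)\exp(\sum_{j\in S}\beta_jz_j)]$.

These exponentials form a basis for the functions of $z_Z$. They determine $P(y=0,z_Z)$, hence the distribution of $z_Z$, and hence every marginal effect.

*Step 2: the upper bound.* The function $\Lambda$ is analytic near $[-B,B]$. By Bernstein's theorem, a polynomial of degree $k$ approximates it there to within $Ce^{-ck}$. At a fixed $\theta$, replacing the regressor distribution by a $k$-equivalent one therefore changes $\mathrm{AME}_j$ by at most $Ce^{-ck}$.

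Replacing $\theta$ by $\vartheta$ then changes it by at most $E|x'(\theta-\vartheta)|+\|\theta-\vartheta\|$. By Theorem 4.3(a), this is at most $C\varepsilon_k$.

*Step 3: the lower bound.* Put $q=2k+2$, $t=B/(2q)$, $\gamma=e^{-B/2}$ and $\chi=\prod_{j\le q}z_j$. Write $u=t\sum_{j\le q}z_j=u_1+u_2$, where $u_1$ and $u_2$ involve the first and last $k+1$ of these items. Take the index $u+B(z_{q+1}-1)/4$, for which $\|\theta\|_1=B$.

Give the items the densities $1\pm f$ with respect to the uniform distribution, where
$$
f=\tfrac14e^{-B/4}\,\chi\,e^{-u_2}(1+\gamma e^u)\,\mathbf 1\{z_{q+1}=-1\}.
$$
The two joint distributions differ only where $z_{q+1}=-1$. There the difference is proportional to $\chi e^{-u_2}$ for $y=0$ and to $\chi e^{u_1}$ for $y=1$. Each has $k+1$ items that enter only through their product, so its marginals on $k$ items vanish. Since $|f|\le1/2$, we obtain two $k$-equivalent populations satisfying Assumption 1.

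We have $(1+\gamma e^u)\{\Lambda(u)-\Lambda(u-B/2)\}=(1-\gamma)\Lambda(u)$. The two values of $\mathrm{AME}_{q+1}$ thus differ by a positive constant, depending only on $B$, times $E_0[\chi e^{-u_2}\Lambda(u)]$, where $E_0$ is the uniform expectation. Now use the Fourier representation
$$
\Lambda(u)=\frac12\int_{\mathbb R}\frac{e^{(1/2+i\xi)u}}{\cosh(\pi\xi)}\,d\xi
$$
and the identity
$$
E_0\big[\chi e^{-u_2}e^{(1/2+i\xi)u}\big]=(-1)^{k+1}\,|\sinh(t/2+it\xi)|^{2k+2}.
$$
The integrand has constant sign, and $|\sinh(t/2+it\xi)|^2\ge\sin^2(t\xi)$. Restricting the integral to $\pi/4\le t\xi\le3\pi/4$ gives
$$
\big|E_0[\chi e^{-u_2}\Lambda(u)]\big|\ge2^{-k-2}\,\frac{\pi}{2t}\,e^{-3\pi^2/(4t)}\ge c\,e^{-Ck},
$$
because $1/t=4(k+1)/B$. ∎
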